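# WHEN CAN A DECENTRALIZED ALGORITHM CONVERGE STRONGLY? STRICTLY MONOTONE VARIATIONAL INEQUALITIES WITH PRIVATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two or more users wish to solve a strictly monotone, hemicontinuous variational inequality over the intersection of their private bounded closed convex sets in a separable Hilbert space. No constraint qualification is assumed. Iiduka's unicast algorithm converges weakly to the solution. We prove that some protocol converges strongly for all choices of the sets if and only if the sum of the users' operators satisfies Browder's condition $(S)_+$ wherever it does not vanish. A protocol is any measurable, possibly randomized, procedure whose messages are finite strings or exact solutions of local strictly monotone variational inequalities, such as projections and resolvents. In particular, strong convergence is unattainable when the total utility is quadratic and strictly, but not strongly, concave. We also give a unicast algorithm that is optimal in the following sense: if any protocol computes a function of the solution that is uniformly continuous on bounded sets, then so does this algorithm.

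*2020 Mathematics Subject Classification.* 47J25, 47H05, 65K15, 68Q11.

*Key words and phrases.* Monotone operator, variational inequality problem, decentralized algorithm, strong convergence, condition $(S)_+$, network resource allocation.

## 1. Introduction

Consider $K$ users who share a network resource. An allocation is a point of a real Hilbert space $H$, which is infinite-dimensional when, for instance, power is spread over a continuum of frequencies. User $i\in I:=\{1,\dots,K\}$ has a concave utility function $\mathcal U^{(i)}$ and accepts only allocations in a closed convex set $C^{(i)}$ that the other users do not know. With $A^{(i)}:=-\nabla\mathcal U^{(i)}$, maximizing the total utility is a case of the following problem.

**Problem 1.1** (Centralized variational inequality problem). Put $A:=\sum_{i\in I}A^{(i)}$ and $C:=\bigcap_{i\in I}C^{(i)}$.
$$\text{Find } x^*\in C\text{ such that }\langle y-x^*,A(x^*)\rangle\ge0\text{ for all }y\in C.$$

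Iiduka [17, Theorem 3.6] solved Problem 1.1 by passing one vector around a ring. Each user applies its own resolvent and averages the results, much as in Passty's ergodic method [19]. The theorem assumes that the operators are strictly monotone and hemicontinuous and that the sets are bounded. It needs no constraint qualification, which is valuable because no single user can check one. Its conclusion is weak convergence. Thus each fixed linear measurement of the allocation converges to the right value, but the total power $\|x\|^2$ might not.

Many methods are known to converge only weakly. Examples are averaged fixed point iterations [10], the proximal point algorithm [12], alternating projections [16], and the Douglas–Rachford algorithm [6, 7]. In each case the defect belongs to the method, and the same problem can be solved in norm by adding an anchor [13] or projections onto half-spaces [2, 22]. For Problem 1.1, these remedies apply when Lagrange multipliers exist. Strong convergence is also known when $A$ is strongly monotone and Lipschitz continuous [23]. It is therefore natural to expect a strongly convergent version of Iiduka's theorem.

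This paper shows that there is none, and identifies the obstruction exactly. We take $H$ separable and $K\ge2$, and consider all *protocols* (Definition 3.2). A protocol may use any network, unlimited memory, randomization, and arbitrary measurable local computation. Its messages are finite strings or exact solutions of local strictly monotone variational inequalities. Under the assumptions of [17], we prove the following.

1. For given operators, some protocol converges strongly for all feasible sets if and only if $A$ satisfies condition $(S)_+$ at every point where it does not vanish. For a continuous affine $A$, this means strong monotonicity.
2. Let $\Phi$ be uniformly continuous on bounded sets. Then $\Phi(x^*)$ can be obtained as a limit for all operators and feasible sets if and only if $\Phi$ is sequentially weakly continuous. In this sense, weak convergence is the best conclusion that Iiduka's assumptions allow.
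3. For given operators, whenever some protocol obtains such a $\Phi(x^*)$ for all feasible sets, one fixed unicast algorithm does so too.

To our knowledge, these are the first results in which a class of monotone problems admits a weakly convergent method but no strongly convergent one. The lower bounds in [1, 15, 25] limit the speed of optimization methods, and [18] concerns the noncomputability of fixed points and rates. They do not exclude convergence itself. Problems that cannot be solved by a single limit are known in spectral theory [14].

Several of our tools are classical. Condition $(S)_+$ has long been used to turn weak convergence into strong convergence [4], and our algorithm combines the cycle of [17] with Halpern's anchor [13]. The new part is the converse. It uses the rectangle property of communication protocols [24], the continuity of translations as in Steinhaus's theorem, and a category argument in the spirit of [9, 11]. We show that if $(S)_+$ fails, a strongly convergent protocol would let two users decide in the limit whether their private sequences of real numbers agree somewhere. We then show that no protocol can decide this.

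Section 2 collects the preliminaries. Section 3 states the model, the algorithm, and the main theorems, and then proves them. Section 4 treats utility maximization, and Section 5 gives concluding remarks.

## 2. Mathematical preliminaries

### 2.1. Variational Inequalities and Resolvents

Throughout, $H\neq\{0\}$ is a separable real Hilbert space, $\rightharpoonup$ denotes weak convergence, and $\mathbb N:=\{1,2,\dots\}$. Let $\mathcal C$ be the family of nonempty bounded closed convex subsets of $H$.

An operator $F\colon H\to H$ is *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y$. It is *strictly monotone* if the inequality is strict for $x\ne y$, and *strongly monotone* if the left side is at least $c\|x-y\|^2$ for a fixed $c>0$. It is *hemicontinuous* if its restriction to each line is continuous into the weak topology.

**Proposition 2.1.** *Let $F\colon H\to H$ be strictly monotone and hemicontinuous, and let $D\in\mathcal C$.*

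(i) [3] *There is a unique $x\in D$ with $\langle y-x,F(x)\rangle\ge0$ for all $y\in D$. We denote it by $\operatorname{sol}(D,F)$.*

(ii) (Minty's lemma; see [3]) *A point $x\in D$ equals $\operatorname{sol}(D,F)$ if and only if $\langle y-x,F(y)\rangle\ge0$ for all $y\in D$.*

(iii) *If $D_l\in\mathcal C$ decrease and have intersection $D$, then $\operatorname{sol}(D_l,F)\rightharpoonup\operatorname{sol}(D,F)$.*

(iv) *If $D'\in\mathcal C$ coincides with $D$ in a neighborhood of $\operatorname{sol}(D,F)$, then $\operatorname{sol}(D',F)=\operatorname{sol}(D,F)$.*

*Proof.* (iii) The sequence is bounded, and each weak cluster point lies in $D$ and satisfies the inequalities in (ii).

(iv) Let $x:=\operatorname{sol}(D,F)$ and $y\in D'$. Then $x+t(y-x)\in D$ for small $t>0$, so $\langle y-x,F(x)\rangle\ge0$. □

The metric projection of $x$ onto $D$ is $\operatorname{sol}(D,\mathrm{Id}-x)$. For a monotone hemicontinuous $F$ and $\lambda>0$, the *resolvent* $x\mapsto\operatorname{sol}(D,\lambda F+\mathrm{Id}-x)$ is nonexpansive, as one sees by adding the defining inequalities at two points.

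We give $\mathcal C$ the smallest $\sigma$-algebra for which all the maps $D\mapsto\operatorname{sol}(D,F)$ are measurable. Resolvents are continuous in $x$, and hence jointly measurable in $(x,D)$. Weak limits of measurable $H$-valued maps are measurable, so Proposition 2.1 (iii) gives the following.

**Proposition 2.2.** *Let $a\mapsto D_l(a)\in\mathcal C$ $(l\in\mathbb N)$ be measurable maps with $D_{l+1}(a)\subset D_l(a)$. Then $a\mapsto\bigcap_lD_l(a)$ is measurable.*

### 2.2. Flat Sequences and Condition $(S)_+$

Let $F\colon H\to H$ be monotone and hemicontinuous. We call a sequence $(d_n)$ *flat for $F$ at $x$* if
$$d_n\rightharpoonup0\quad\text{and}\quad\limsup_{n\to\infty}\,\langle d_n,F(x+d_n)\rangle\le0 .$$
Since $\langle d_n,F(x+d_n)\rangle\ge\langle d_n,F(x)\rangle\to0$, these inner products then tend to $0$. The operator satisfies *condition $(S)_+$ at $x$* if every flat sequence at $x$ tends to $0$ in norm. Browder's condition [4] requires this at every point.

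Part (i) of the next lemma is standard; see [5].

**Lemma 2.3.** *Let $(d_n)$ be flat for $F$ at $x$.*

(i) $F(x+d_n)\rightharpoonup F(x)$.

(ii) *If $\tau\in(0,1)$ and $\|w_n\|\to0$, then $v_n:=\tau d_n+w_n$ is flat for $F$ at $x$, and*
$$(1-\tau)\langle v_n,F(x+v_n)\rangle\le\tau(1-\tau)\langle d_n,F(x+d_n)\rangle+\langle w_n,F(x+v_n)-\tau F(x+d_n)\rangle.\tag{2.1}$$

*Proof.* We may take $x=0$. A monotone operator defined on all of $H$ is locally bounded [20], so there are $\delta,M>0$ with $\|F(z)\|\le M$ for $\|z\|\le\delta$. Using $\langle y-z,F(y)-F(z)\rangle\ge0$ for all such $z$ gives
$$\delta\|F(y)\|\le\langle y,F(y)\rangle+M(\|y\|+\delta)\qquad(y\in H).\tag{2.2}$$

(i) By (2.2), $(F(d_n))$ is bounded. Let $q$ be a weak cluster point. Passing to the limit in $\langle d_n-z,F(d_n)-F(z)\rangle\ge0$ gives $\langle z,q-F(z)\rangle\le0$ for all $z$. Put $z=th$ and let $t\downarrow0$. Then $\langle h,q-F(0)\rangle\le0$ for all $h$, so $q=F(0)$.

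(ii) Monotonicity gives $\langle\tau(d_n-v_n),F(v_n)\rangle\le\langle\tau(d_n-v_n),F(d_n)\rangle$. This is (2.1), because
$$\tau(d_n-v_n)=(1-\tau)v_n-w_n=\tau(1-\tau)d_n-\tau w_n .$$
Bounding $\|F(v_n)\|$ in (2.1) by (2.2), we find that $(1-\tau-\|w_n\|/\delta)\langle v_n,F(v_n)\rangle\le o(1)$. Hence $(v_n)$ is flat. □

### 2.3. Translations of the Infinite Torus

Let $G:=(\mathbb R/\mathbb Z)^{\mathbb N}$, a compact metrizable group, and let $\operatorname{vol}$ be its Haar probability measure. Coordinates are represented in $[0,1)$. Write $N(s)$ for the number of zero coordinates of $s\in G$. Thus $N(b-a)$ counts the places at which $a$ and $b$ agree. Continuity of translation in $L^1(G)$ [21, Theorem 1.1.5] gives the following.

**Proposition 2.4.** *For Borel sets $X_1,X_2\subset G$, the function $s\mapsto\operatorname{vol}\{a\colon(a,a+s)\in X_1\times X_2\}$ is continuous.*

## 3. Optimal unicast algorithm and limits of decentralized algorithms

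### 3.1. System Model, Assumptions, and Problem Formulation

**Assumption 3.1.**

(A1) Each $A^{(i)}\colon H\to H$ is monotone and hemicontinuous, and $A=\sum_{i\in I}A^{(i)}$ is strictly monotone.

(A2) Each $C^{(i)}$ belongs to $\mathcal C$, and $C=\bigcap_{i\in I}C^{(i)}$ is nonempty.

This includes the setting of [17], in which every $A^{(i)}$ is strictly monotone. Problem 1.1 has the unique solution $x^*=\operatorname{sol}(C,A)$.

Our model of an algorithm is deliberately generous. Every user hears every message, and the algorithm may be designed with full knowledge of the operators. Only the sets are private. Let $(Y,d_Y)$ be a separable metric space.

**Definition 3.2** (Protocol). A random seed $\omega$, drawn from a fixed probability space $(\Omega,\mathbb P)$, is known to all users. At step $n\in\mathbb N$, the seed and the earlier messages determine a user $i$ and a question of one of two kinds. The $n$th message is the answer.

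(M1) The question is a map $\varphi\colon\mathcal C\to\mathbb Z$, and the answer is $\varphi(C^{(i)})$.

(M2) The question is a strictly monotone hemicontinuous operator $F\colon H\to H$, and the answer is the exact vector $\operatorname{sol}(C^{(i)},F)$.

After step $n$, a designated user forms an estimate $\xi_n\in Y$ from the seed, the first $n$ messages, and its own set. Every message and every estimate must be a measurable function of $(\omega,C^{(1)},\dots,C^{(K)})$.

Kind (M1) allows finite messages of any length, produced by arbitrary measurable local computation. Kind (M2) includes exact projections and resolvents. Operations on earlier messages are unrestricted apart from measurability. They may include averaging, anchoring, line searches, projections onto half-spaces, and exact equality tests.

Consequently, any measurable iteration that accesses the individual sets only through their projections and resolvents becomes a protocol once the results of those calls are made public. The algorithm of [17] is an example. Some restriction on exact messages is needed, since one real number can encode a whole set.

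**Problem 3.3.** Fix operators satisfying (A1) and a map $\Phi\colon H\to Y$. We say that a protocol *computes* $\Phi$ if
$$\mathbb P\big(\xi_n\to\Phi(x^*)\big)>\tfrac12\quad\text{for all sets satisfying (A2).}$$
Determine whether such a protocol exists.

We call a protocol *strongly convergent* if it computes the identity map of $(H,\|\cdot\|)$.

### 3.2. Unicast Algorithm and Main Theorems

Write $J^{(i)}_\lambda(x):=\operatorname{sol}(C^{(i)},\lambda A^{(i)}+\mathrm{Id}-x)$ for the resolvent of user $i$.

**Algorithm 3.4** (Anchored unicast algorithm).

Step 0. User 1 chooses $x\in H$. Set $n:=1$.

Step 1. Put $\lambda_n:=n^{-2}$ and $\beta_n:=n^{-3}$, and send $x$ around the ring $n^4$ times. In each round, user 1 replaces $x$ by $J^{(1)}_{\lambda_n}((1-\beta_n)x)$. Users $i=2,\dots,K$ then replace $x$ in turn by $J^{(i)}_{\lambda_n}(x)$.

Step 2. User $i$ records the last point it computed as $z^{(i)}_n$. Increase $n$ by one and return to Step 1.

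This is a deterministic protocol. Each user needs only its own operator, its own set, and the vector received from its neighbor.

By *Lagrange multipliers* we mean vectors $p^{(i)}$ such that
$$\sum_{i\in I}p^{(i)}=0,\qquad\langle y-x^*,A^{(i)}(x^*)-p^{(i)}\rangle\ge0\quad(y\in C^{(i)},\ i\in I).$$
They exist if $A(x^*)=0$ (take $p^{(i)}=A^{(i)}(x^*)$) or if $K=1$ (take $p^{(1)}=0$).

**Theorem 3.5.** *Let $K\ge1$, and assume* (A1) *and* (A2). *For each $i\in I$, Algorithm 3.4 has the following properties.*

(i) $z^{(i)}_n\rightharpoonup x^*$.

(ii) *For every $\tau\in(0,1)$, the sequence $(\tau(z_n^{(i)}-x^*))$ is flat for $A$ at $x^*$.*

(iii) *If Lagrange multipliers exist, then $\|z^{(i)}_n-x^*\|\to0$.*

Thus a centralized operator, which is the case $K=1$, always obtains strong convergence. Our main theorem describes what remains possible with two or more users.

**Theorem 3.6.** *Let $K\ge2$, fix operators satisfying* (A1), *and let $\Phi\colon H\to Y$ be uniformly continuous on bounded sets. The following are equivalent.*

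(a) *Some protocol computes $\Phi$.*

(b) *Whenever $A(x)\ne0$ and $(d_n)$ is flat for $A$ at $x$, we have $\Phi(x+d_n)\to\Phi(x)$.*

(c) *For all sets satisfying* (A2) *and all $i\in I$, Algorithm 3.4 gives $\Phi(z^{(i)}_n)\to\Phi(x^*)$.*

**Corollary 3.7.** *Let $K\ge2$.*

(i) *Under* (A1), *a strongly convergent protocol exists if and only if $A$ satisfies $(S)_+$ at every $x$ with $A(x)\neq0$.*

(ii) *Under* (A1), *if $A$ is continuous and affine, a strongly convergent protocol exists if and only if $A$ is strongly monotone.*

(iii) *A map $\Phi$ that is uniformly continuous on bounded sets can be computed for every choice of operators satisfying* (A1) *if and only if $x_n\rightharpoonup x$ implies $\Phi(x_n)\to\Phi(x)$.*

*Proof.* (i) Apply Theorem 3.6 to the identity map.

(ii) Let $T$ be the linear part of $A$. A weakly null sequence is flat, at any point, exactly when $\langle d_n,Td_n\rangle\to0$. So strong monotonicity implies $(S)_+$. If $A$ is not strongly monotone, there are unit vectors $d_n$ with $\langle d_n,Td_n\rangle\to0$. The form $d\mapsto\langle d,Td\rangle$ is convex and continuous, so it vanishes at every weak cluster point of $(d_n)$. Strict monotonicity gives $d_n\rightharpoonup0$, and $(S)_+$ fails everywhere.

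(iii) Sequential weak continuity implies (b). Conversely, given $x$, take $A^{(i)}(y):=T(y-x)+u$, where $u\ne0$ and $T$ is compact, self-adjoint, and strictly monotone. Every weakly null sequence is flat at $x$, so (b) gives sequential weak continuity at $x$. □

### 3.3. Proof of Theorem 3.5

One round of stage $n$ is a contraction with constant $1-\beta_n$. Let $y_n\in C^{(K)}$ be its fixed point, and put
$$y^{(0)}_n:=(1-\beta_n)y_n,\qquad y^{(i)}_n:=J^{(i)}_{\lambda_n}(y^{(i-1)}_n)\in C^{(i)}\quad(i\in I),$$
so that $y_n^{(K)}=y_n$. For $n\ge2$, the stage starts in $C^{(K)}$. Hence
$$\|z^{(i)}_n-y^{(i)}_n\|\le(1-\beta_n)^{n^4}\operatorname{diam}C^{(K)}\le e^{-n}\operatorname{diam}C^{(K)}.\tag{3.1}$$

For $y\in C$, the definition of the resolvent gives
$$2\lambda_n\langle y^{(i)}_n-y,A^{(i)}(y^{(i)}_n)\rangle\le\|y^{(i-1)}_n-y\|^2-\|y^{(i)}_n-y\|^2-\|y^{(i)}_n-y^{(i-1)}_n\|^2 .$$
Put $R_n:=(\sum_{i\in I}\|y^{(i)}_n-y^{(i-1)}_n\|^2)^{1/2}$. Summing over $i$, we obtain
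$$R_n^2+2\lambda_n\sum_{i\in I}\langle y^{(i)}_n-y,A^{(i)}(y^{(i)}_n)\rangle\le-2\beta_n\langle y_n-y,y_n\rangle+\beta_n^2\|y_n\|^2 ,\tag{3.2}$$
and therefore, by monotonicity,
$$R_n^2+2\lambda_n\sum_{i\in I}\langle y^{(i)}_n-y,A^{(i)}(y)\rangle\le-2\beta_n\langle y_n-y,y_n\rangle+\beta_n^2\|y_n\|^2 .\tag{3.3}$$

(i) The sets are bounded, so (3.3) gives $R_n\to0$. Since $\|y^{(i)}_n-y_n\|\le\sqrt K R_n$, every weak cluster point $z$ of $(y_n)$ lies in $C$. Divide (3.3) by $\lambda_n$ and use $\beta_n/\lambda_n\to0$. This gives $\langle z-y,A(y)\rangle\le0$ for all $y\in C$, so $z=x^*$ by Proposition 2.1 (ii). Now (3.1) proves (i).

(ii) By (3.2) with $y=x^*$, the sum $\sum_j\langle y^{(j)}_n-x^*,A^{(j)}(y^{(j)}_n)\rangle$ has upper limit at most $0$. Each term has lower limit at least $0$, by monotonicity and weak convergence. Thus $(y^{(j)}_n-x^*)$ is flat for $A^{(j)}$ at $x^*$. Since $\|z^{(i)}_n-y^{(j)}_n\|\to0$, Lemma 2.3 (ii) shows that $(\tau(z^{(i)}_n-x^*))$ is flat for every $A^{(j)}$, and hence for $A$.

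(iii) With $M:=\sqrt K\sum_i\|p^{(i)}\|$, we have
$$\sum_{i\in I}\langle y^{(i)}_n-x^*,A^{(i)}(x^*)\rangle\ge\sum_{i\in I}\langle y^{(i)}_n-x^*,p^{(i)}\rangle=\sum_{i\in I}\langle y^{(i)}_n-y_n,p^{(i)}\rangle\ge-MR_n .$$
Since $R_n^2-2\lambda_nMR_n\ge-\lambda_n^2M^2$, inequality (3.3) yields
$$2\langle y_n-x^*,y_n\rangle\le M^2\lambda_n^2/\beta_n+\beta_n\|y_n\|^2\to0 .$$
Together with $\langle y_n-x^*,x^*\rangle\to0$, this gives $\|y_n-x^*\|\to0$, and (iii) follows. □

### 3.4. Lemmas and Proof of Theorem 3.6

We first show that two users cannot count, even in the limit, the places at which their private sequences agree.

**Lemma 3.8.** *Run a protocol on $C^{(1)}=D^+(a)$ and $C^{(2)}=D^-(b)$, where $D^\pm\colon G\to\mathcal C$ are measurable and the other sets are fixed. Suppose that each question the protocol can ask has only countably many answers as $a$ and $b$ vary. Let $\chi\colon Y\to\mathbb Z$ be Borel, and let $L\in\mathbb N$. Then there are $a,b\in G$ with*
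$$N(b-a)\le L\quad\text{and}\quad\mathbb P\big(\chi(\xi_n)\to N(b-a)\big)\le\frac1{L+1}.$$

*Proof.* For $s\in G$ and $j\in\mathbb Z$, define
$$\Psi^j_n(s):=(\mathbb P\otimes\operatorname{vol})\{(\omega,a)\colon\chi(\xi_n(\omega,a,a+s))=j\}.$$

*The functions $\Psi^j_n$ are continuous.* Fix $\omega$. By induction on $n$, only countably many lists of $n$ messages occur. A given list determines the questions, and it occurs exactly when each user gives the listed answers. This is a condition on $a$ together with a condition on $b$. So the pairs producing the list form a rectangle.

On this rectangle, $\xi_n$ depends on at most one of $a$ and $b$. Splitting it according to the value of $\chi(\xi_n)$ therefore produces rectangles again. They are level sets of measurable maps, so the nonempty ones have Borel sides. Thus $G\times G$ is a countable disjoint union of Borel rectangles, on each of which $\chi(\xi_n)$ is constant.

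By Proposition 2.4, the function
$$s\mapsto\operatorname{vol}\{a\colon\chi(\xi_n(\omega,a,a+s))=j\}$$
is a countable sum of nonnegative continuous functions, so it is lower semicontinuous. The same is true with "$\neq j$" in place of "$=j$". The two functions add up to $1$, and hence both are continuous. Fubini's theorem and dominated convergence show that $\Psi^j_n$ is continuous.

*The category argument.* Suppose the lemma is false. Fatou's lemma then gives
$$\liminf_{n\to\infty}\Psi^j_n(s)>\frac1{L+1}\quad\text{whenever }N(s)=j\le L.\tag{3.4}$$
For a finite set $\Lambda\subset\mathbb N$, let $G_\Lambda:=\{s\colon s_k=0\text{ for }k\in\Lambda\}$. The points with $N(s)=|\Lambda|$ form a dense $G_\delta$ subset of the compact space $G_\Lambda$.

Put $\Lambda_0:=\emptyset$ and $W_0:=G$. Suppose that $j<L$, that $|\Lambda_j|=j$, and that $W_j$ is a nonempty relatively open subset of $G_{\Lambda_j}$. By (3.4), the closed sets
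$$\{s\colon\Psi^j_n(s)\ge1/(L+1)\text{ for all }n\ge m\}\qquad(m\in\mathbb N)$$
cover a dense $G_\delta$ subset of $W_j$. By Baire's theorem, one of them contains a nonempty relatively open set $U_j\subset W_j$. A basic open set restricts only finitely many coordinates. Hence there is $k\notin\Lambda_j$ such that, with $\Lambda_{j+1}:=\Lambda_j\cup\{k\}$, the set $W_{j+1}:=U_j\cap G_{\Lambda_{j+1}}$ is nonempty.

Finally, choose $s\in W_L$ with $N(s)=L$. This point lies in $U_0,\dots,U_{L-1}$. Together with (3.4), this gives $\sum_{j=0}^L\Psi^j_n(s)>1$ for large $n$. That is impossible for probabilities of disjoint events. □

Now suppose that condition (b) of Theorem 3.6 fails. After a translation, we may assume that it fails at $x=0$. Put $u:=A(0)\ne0$. The next lemma finds many segments issuing from $0$ on which the solution is the far endpoint.

**Lemma 3.9.** *There are $c,r>0$, an orthonormal family $\{f\}\cup\{e_k,e'_k\colon k\in\mathbb N\}$ orthogonal to $u$, and numbers $t_k\to0$ and $\sigma_k\in(0,1]$, such that the vectors*
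$$v_k(\alpha):=re_k-t_ku+\alpha\sigma_ke'_k\qquad(k\in\mathbb N,\ \alpha\in[0,1])$$
*satisfy*
$$\langle v_k(\alpha),A(v_k(\alpha))\rangle<0\quad\text{and}\quad d_Y\big(\Phi(v_k(\alpha)),\Phi(0)\big)>2c.\tag{3.5}$$

*Proof.* There are $c>0$ and a flat sequence $(d_n)$ at $0$ with $d_Y(\Phi(d_n),\Phi(0))\ge3c$ for all $n$. Since $\Phi$ is continuous and $(d_n)$ is bounded, we may assume that $\|d_n\|\to\kappa>0$.

The projections of $d_n$ onto any fixed finite-dimensional subspace tend to $0$. Applying the Gram–Schmidt process to $u$ and a sufficiently sparse subsequence, we may therefore assume that $\|d_n-\kappa g_n\|\to0$, where $(g_n)$ is orthonormal and orthogonal to $u$.

Choose $\eta>0$ such that $d_Y(\Phi(x),\Phi(y))<c$ whenever $\|x\|,\|y\|\le2\kappa$ and $\|x-y\|\le\eta$. Fix $\tau\in(0,1)$ with $(1-\tau)\kappa<\eta$, and put
$$r:=\tau\kappa,\qquad t_n:=\Big(|\langle d_n,A(d_n)\rangle|+\|d_n-\kappa g_n\|+\frac1n\Big)^{1/2},\qquad v_n:=rg_n-t_nu .$$
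Then $t_n\to0$ and $\langle d_n,A(d_n)\rangle/t_n\to0$. Moreover, $v_n=\tau d_n+w_n$, where $w_n/t_n\to-u$ in norm.

By Lemma 2.3, $(v_n)$ is flat and $A(v_n)-\tau A(d_n)\rightharpoonup(1-\tau)u$. Dividing (2.1) by $(1-\tau)t_n$ gives
$$\limsup_{n\to\infty}\frac{\langle v_n,A(v_n)\rangle}{t_n}\le-\|u\|^2<0 .$$
Also, $\|v_n-d_n\|\to(1-\tau)\kappa<\eta$. Hence $v_n$ satisfies both inequalities in (3.5) for all large $n$.

Divide these large indices into one single index and two infinite sets. The corresponding vectors $g_n$ provide $f$, $(e_k)$, and $(e'_k)$. Relabel the numbers $t_n$ along with the $e_k$. Now (3.5) holds for $\alpha=0$. By hemicontinuity of $A$ and continuity of $\Phi$, it holds for all $\alpha\in[0,1]$ if $\sigma_k$ is small enough. □

We next build the private sets. They must encode $a$ and $b$ without allowing an exact message of kind (M2) to reveal them.

**Lemma 3.10.** *There are a closed ball $\mathbb B$ centered at $0$ and measurable maps $D^\pm\colon G\to\mathcal C$, with $D^\pm(a)\subset\mathbb B$, that have the following properties.*

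(i) *The set $D^+(a)\cap D^-(b)$ always contains $0$. It equals $\{0\}$ if $N(b-a)=0$. It is the segment $[0,v_k(a_k)]$ if $k$ is the only index with $a_k=b_k$.*

(ii) *For each strictly monotone hemicontinuous $F$, the sets $\{\operatorname{sol}(D^\pm(a),F)\colon a\in G\}$ are countable.*

*Proof.* Let $\Delta$ consist of all vectors
$$x=\sum_{k}\big(\mu_k(re_k-t_ku)+\nu_k\sigma_ke'_k\big),\qquad0\le\nu_k\le\mu_k,\quad\sum_k\mu_k\le1 .$$
The admissible coefficients form a compact convex set in the product topology. The vectors $re_k-t_ku$ and $\sigma_ke'_k$ tend weakly to $0$, so $x$ depends weakly continuously on the coefficients. Hence $\Delta\in\mathcal C$. The coefficients are recovered from $x$ by $\mu_k=\langle x,e_k\rangle/r$ and $\nu_k=\langle x,e'_k\rangle/\sigma_k$. Choose $\mathbb B\supset\Delta$.

For $a\in G$ and $m\in\mathbb N$, define closed convex sets
$$E(a):=\{x\in\Delta\colon\nu_k=a_k\mu_k\text{ for all }k\},$$
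$$E_m(a):=\{x\in\Delta\colon\lfloor ma_k\rfloor\mu_k\le m\nu_k\le(\lfloor ma_k\rfloor+1)\mu_k\text{ for all }k\le m\}.$$
Then $0\in E(a)=\bigcap_mE_m(a)$. For fixed $m$, the map $a\mapsto E_m(a)$ takes finitely many values, each on a Borel set.

Let $Q$ be the orthogonal projection onto $f^\perp$, which contains $\Delta$. Put
$$h_{a,l}(x):=\max_{m\le l}2^{-m}\operatorname{dist}(Qx,E_m(a))^2,\qquad h_a:=\sup_lh_{a,l}.$$
The $m$th term is at most $2^{-m}\|x\|^2$. Thus $h_{a,l}\to h_a$ uniformly on bounded sets, and $h_a$ is convex and continuous. Furthermore,
$$0\le h_a(x)\le\operatorname{dist}(Qx,E(a))^2,\qquad h_a(x)=0\iff Qx\in E(a).\tag{3.6}$$
Define
$$D^\pm_l(a):=\{x\in\mathbb B\colon h_{a,l}(x)\le\pm\langle x,f\rangle\},\qquad D^\pm(a):=\{x\in\mathbb B\colon h_a(x)\le\pm\langle x,f\rangle\}.$$
Each map $D_l^\pm$ is measurable and takes finitely many values, and $D^\pm_l(a)$ decreases to $D^\pm(a)$. By Proposition 2.2, the maps $D^\pm$ are measurable.

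(i) If $x\in D^+(a)\cap D^-(b)$, then $0\le h_a(x)\le\langle x,f\rangle\le-h_b(x)\le0$. So (3.6) gives
$$D^+(a)\cap D^-(b)=E(a)\cap E(b).$$
A point $\sum_k\mu_kv_k(a_k)$ of $E(a)$ lies in $E(b)$ exactly when $\mu_k(a_k-b_k)=0$ for all $k$. This proves (i).

(ii) We treat $D^+$; for $D^-$, replace $f$ by $-f$. Let $x:=\operatorname{sol}(D^+(a),F)$.

Suppose that $h_a(x)>0$. On a small bounded neighborhood of $x$, the function $h_a$ is bounded away from $0$, while its terms tend uniformly to $0$. So $h_a=h_{a,l}$ there for some $l$. Proposition 2.1 (iv) gives $x=\operatorname{sol}(D^+_l(a),F)$. As $l$ and $a$ vary, there are only countably many sets $D^+_l(a)$.

Suppose instead that $h_a(x)=0$. Let $y\in\mathbb B$ satisfy $\langle y,f\rangle>0$, and put $x_t:=x+t(y-x)$. By (3.6), for small $t>0$,
$$h_a(x_t)\le t^2\|y-x\|^2\le t\langle y,f\rangle\le\langle x_t,f\rangle .$$
Thus $x_t\in D^+(a)$, and so $\langle y-x,F(x)\rangle\ge0$. Such points $y$ are dense in the half-ball $\mathbb B^+:=\{y\in\mathbb B\colon\langle y,f\rangle\ge0\}$, which contains $x$. Hence $x=\operatorname{sol}(\mathbb B^+,F)$, a point that does not depend on $a$. □

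*Proof of Theorem 3.6.* (c)⇒(a). Use Algorithm 3.4, and let user 1 apply $\Phi$ to its most recently recorded point.

(b)⇒(c). If $A(x^*)=0$, apply Theorem 3.5 (iii). Otherwise, Theorem 3.5 (ii) and (b) give
$$\Phi\big(x^*+\tau(z^{(i)}_n-x^*)\big)\to\Phi(x^*)\qquad\text{for every }\tau\in(0,1).$$
The sequence $(z^{(i)}_n)$ is bounded and $\Phi$ is uniformly continuous on bounded sets. Letting $\tau\uparrow1$ gives (c).

(a)⇒(b). Suppose that (b) fails, and consider any protocol. With the objects of Lemmas 3.9 and 3.10, put
$$C^{(1)}:=D^+(a),\qquad C^{(2)}:=D^-(b),\qquad C^{(i)}:=\mathbb B\quad(i\ge3).$$
These sets satisfy (A2). If $N(b-a)=0$, then $x^*=0$. If $N(b-a)=1$, then $C=[0,v]$ with $v=v_k(a_k)$. In that case (3.5) gives $\langle\mu v-v,A(v)\rangle\ge0$ for all $\mu\in[0,1]$. Hence $x^*=v$, and $d_Y(\Phi(x^*),\Phi(0))>2c$.

Let $\chi(\xi):=1$ if $d_Y(\xi,\Phi(0))>c$, and $\chi(\xi):=0$ otherwise. Whenever $N(b-a)\le1$, the convergence $\xi_n\to\Phi(x^*)$ implies $\chi(\xi_n)\to N(b-a)$.

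Questions of kind (M1) have countably many answers by definition. Questions of kind (M2) have countably many by Lemma 3.10 (ii). Lemma 3.8 with $L=1$ therefore gives $a$ and $b$ for which $\mathbb P(\xi_n\to\Phi(x^*))\le1/2$. So the protocol does not compute $\Phi$. □

**Remark 3.11.** The measurability requirement matters. If it is dropped and the continuum hypothesis is assumed, messages of kind (M1) always suffice for strong convergence. The argument combines a well-ordering device, as in [8], with Gold's identification by enumeration [11].

Well-order $\mathcal C$ so that each set has countably many predecessors, and assign distinct binary sequences to the sets. User $i$ lists in a sequence all $K$-tuples satisfying (A2) whose entries come no later than $C^{(i)}$. In round $n$, everyone announces the $n$th digit of its own set. User $i$ then announces $\ell_i$, the first position in its list consistent with all announced digits, or $n$ if there is none before position $n$. It also names a point of a fixed countable dense set within $1/n$ of the solution for the tuple at position $\ell_i$.

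If the true tuple is on user $i$'s list, then $\ell_i$ eventually stays at its position. Otherwise $\ell_i\to\infty$. The true tuple is on the list of the user whose set comes last in the well-ordering. Hence the points announced with the smallest $\ell_i$ converge strongly to $x^*$.

## 4. Application to network resource allocation problem

Let $K\ge2$. Suppose that each $\mathcal U^{(i)}\colon H\to\mathbb R$ is strictly concave and continuously Fréchet differentiable, as in [17, Problem 4.1]. Put $A^{(i)}:=-\nabla\mathcal U^{(i)}$ and $\mathcal U:=\sum_{i\in I}\mathcal U^{(i)}$. Then $x^*$ maximizes $\mathcal U$ over $C$, and the resolvents in Algorithm 3.4 are given by
$$\{J^{(i)}_\lambda(x)\}=\operatorname*{Argmax}_{y\in C^{(i)}}\Big[\mathcal U^{(i)}(y)-\frac1{2\lambda}\|y-x\|^2\Big].$$

**Corollary 4.1.** *A strongly convergent protocol exists if and only if, at every $x$ with $\nabla\mathcal U(x)\neq0$,*
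$$x_n\rightharpoonup x\ \text{ and }\ \mathcal U(x_n)\to\mathcal U(x)\quad\Longrightarrow\quad\|x_n-x\|\to0 .\tag{4.1}$$
*In that case, Algorithm 3.4 converges strongly for all sets satisfying* (A2).

*Proof.* By Theorem 3.6, it suffices to show that (4.1) is equivalent to $(S)_+$ at $x$. Let $d_n\rightharpoonup0$. Concavity gives
$$\langle d_n,A(x)\rangle\le\mathcal U(x)-\mathcal U(x+d_n)\le\langle d_n,A(x+d_n)\rangle .$$
So flatness implies $\mathcal U(x+d_n)\to\mathcal U(x)$. Conversely, if the values converge, then $(d_n/2)$ is flat, because
$$\langle\tfrac12d_n,A(x+\tfrac12d_n)\rangle\le\mathcal U(x+\tfrac12d_n)-\mathcal U(x+d_n)\le\mathcal U(x)-\tfrac12\langle d_n,A(x)\rangle-\mathcal U(x+d_n)\to0.\qquad\square$$

**Example 4.2** (Logarithmic utility over a frequency band). Let $H=L^2(0,1)$ and $\mathcal U^{(i)}(x):=\int_0^1\phi(x(t))\,dt$, where $\phi(s):=\log(1+s)$ for $s\ge0$ and $\phi(s):=s-s^2/2$ for $s<0$. These utilities are strictly concave and have Lipschitz continuous gradients, and $\nabla\mathcal U(0)\ne0$. The unit vectors $x_n:=\sqrt n\,\mathbf 1_{(0,1/n)}$ tend weakly to $0$, and $\mathcal U(x_n)\to\mathcal U(0)$. Hence no protocol converges in $L^2$ for all sets satisfying (A2).

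The curved sets of Lemma 3.10 serve only to defeat exact vector messages. For finite messages, the next example uses just linear equations and a common power budget, and it makes the probability of success arbitrarily small.

Let $H=\ell^2(\mathbb N;\mathbb R^2)$, write $x_k=(x_k',x_k'')$, and put
$$\mathcal U^{(i)}(x):=\sum_k2^{-k}\Big(x'_k-\frac12|x_k|^2\Big),\qquad V(a):=\{x\colon x''_k=a_kx'_k\text{ for all }k\}.$$

**Proposition 4.3.** *Let $L\in\mathbb N$, and let $\mathbb B$ be the closed ball of radius $\sqrt L$ about $0$. For every protocol with estimates in $H$ that uses only messages of kind* (M1), *there are $a,b\in G$ such that the sets*
$$C^{(1)}=\mathbb B\cap V(a),\qquad C^{(2)}=\mathbb B\cap V(b),\qquad C^{(i)}=\mathbb B\quad(i\ge3)$$
*give $\mathbb P(\|\xi_n-x^*\|\to0)\le1/(L+1)$.*

*Proof.* The map $a\mapsto\mathbb B\cap V(a)$ is measurable by Proposition 2.2, applied to the sets
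$$\{x\in\mathbb B\colon|mx''_k-\lfloor ma_k\rfloor x'_k|\le\sqrt L\text{ for all }k\le m\le l\}.$$
Let $N(b-a)\le L$. The maximizer of $\mathcal U$ over $V(a)\cap V(b)$ has $k$th block $(1,a_k)/(1+a_k^2)$ if $a_k=b_k$, and $0$ otherwise. Each nonzero block has length in $(1/\sqrt2,1]$. So this maximizer lies in $\mathbb B$ and equals $x^*$.

Let $\chi(\xi)$ be the number of blocks of $\xi$ with length greater than $1/2$. Strong convergence of $\xi_n$ to $x^*$ implies $\chi(\xi_n)\to N(b-a)$, and Lemma 3.8 applies. □

## 5. Conclusion

We determined when a strictly monotone, hemicontinuous variational inequality over private bounded convex sets in a separable Hilbert space can be solved in norm by a protocol in the sense of Definition 3.2. A centralized operator can always do so. Two or more users can do so for all feasible sets exactly when the sum of their operators satisfies $(S)_+$ wherever it does not vanish, and in that case an anchored unicast algorithm suffices. The weak convergence in Iiduka's theorem is therefore forced by the decentralized problem itself: within this model, no other algorithm can replace it by strong convergence under the same assumptions.

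## References

[1] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, arXiv:1506.01900.

[2] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[3] F. E. Browder, *Nonlinear monotone operators and convex sets in Banach spaces*, Bull. Amer. Math. Soc. **71** (1965), 780–785.

[4] F. E. Browder, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc. (N.S.) **9** (1983), 1–39.

[5] F. E. Browder and P. Hess, *Nonlinear mappings of monotone type in Banach spaces*, J. Funct. Anal. **11** (1972), 251–294.

[6] M. N. Bùi and P. L. Combettes, *The Douglas–Rachford algorithm converges only weakly*, SIAM J. Control Optim. **58** (2020), 1118–1120.

[7] M. N. Bùi, H. Luo and X. Wang, *The Douglas–Rachford algorithm for normal cones converges only weakly*, arXiv:2610.26147.

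[8] R. O. Davies, *Representation of functions of two variables as sums of rectangular functions, I*, Fund. Math. **85** (1974), 177–183.

[9] A. Dembo and Y. Peres, *A topological criterion for hypothesis testing*, Ann. Statist. **22** (1994), 106–117.

[10] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[11] E. M. Gold, *Language identification in the limit*, Information and Control **10** (1967), 447–474.

[12] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[13] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[14] A. C. Hansen, *On the solvability complexity index, the n-pseudospectrum and approximations of spectra of operators*, J. Amer. Math. Soc. **24** (2011), 81–124.

[15] O. Hinder and Y. Jiang, *Asymptotic lower bounds for continuous optimization*, arXiv:2609.34303.

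[16] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[17] H. Iiduka, *Unicast decentralized algorithm for solving centralized optimization problems in network resource allocation*, J. Nonlinear Convex Anal. **13** (2012), 31–48.

[18] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci. **11** (2015), no. 4.

[19] G. B. Passty, *Ergodic convergence to a zero of the sum of monotone operators in Hilbert space*, J. Math. Anal. Appl. **72** (1979), 383–390.

[20] R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16** (1969), 397–407.

[21] W. Rudin, *Fourier Analysis on Groups*, Interscience, New York, 1962.

[22] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program. **87** (2000), 189–202.

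[23] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473–504.

[24] A. C.-C. Yao, *Some complexity questions related to distributive computing*, in Proc. 11th ACM Symposium on Theory of Computing, 1979, pp. 209–213.

[25] H. Zhang, L. Chen, J. Xu and J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530.
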